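# A short geometric proof of the equivalence of MESP and 0/1 D-Opt

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ponte, Fampa and Lee proved that maximum-entropy sampling and 0/1 D-optimality are the same problem, up to complementing the selected set and shifting the objective. We obtain both directions of their theorem, in full generality, by computing the volume of one parallelepiped as base times height, for two choices of base. We also simplify the proofs of its principal consequences. The relation between the NLP-Id and natural bounds follows from the 0/1 identity by interpolation. The dominance results, including the one for branch-and-bound, then follow from the inequality of arithmetic and geometric means.

## 1 Introduction

Two basic problems of experimental design ask for a subset of prescribed size that maximizes a determinant. In the maximum-entropy sampling problem (MESP), the determinant is a principal minor of a covariance matrix. In the 0/1 D-optimality problem (0/1 D-Opt), it is the determinant of the information matrix of the selected design points, together with some mandatory ones. The main theorem of Ponte, Fampa and Lee [10, Thms. 10 and 11] gives explicit maps that turn every instance of either problem, singular or not, into an equivalent instance of the other. Our purpose is to give a simpler proof.

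**Brief literature review.** For background on MESP, see [6]. The NLP bound for MESP is from [3], and the natural bound for D-optimality goes back to [12]. The equivalence was proved for positive-definite data in [8], and a reduction from 0/1 D-Opt to MESP was used in [9].

In [10], the two directions of the general theorem are proved separately. Each is a chain of determinant manipulations around Sylvester's identity $\det(I-XY)=\det(I-YX)$, and one of them first normalizes by an inverse matrix square root. Similar chains are repeated to compare the relaxations and to analyze branch-and-bound (B&B). The dominance results also need a monotonicity lemma [10, Lem. 23], proved by differentiating a log-determinant and applying an inequality for the Hadamard product of a matrix and its inverse. Later, [2] added a scaling parameter to the maps and [11] extended the monotonicity lemma, both with these same techniques.

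Our ingredients are old. The base-times-height rule is classical. Identity (1) below is known in regression diagnostics as a case-deletion formula (see [4]). That literature is also the source of the idea of appending unit columns instead of deleting rows, and then comparing volumes (see [1, 5]). The function $\log p_K$ of §3 is the "softmax extension" of [7], where its multi-affine structure is used. What we contribute is the route from these facts to the theorems of [10], including a calculus-free proof of the monotonicity lemma.

**Organization and contributions.** In §2, we prove the equivalence theorem from first principles. One geometric observation replaces both determinant chains, and the second direction becomes a special case of the first. A reader interested only in the main theorem can stop there. The original chains are not long, and the larger savings come afterwards. In §3, we derive the comparison of the NLP-Id and natural bounds [10, Thms. 25 and 28]. In §4, we derive the two B&B theorems [10, Thms. 38 and 40]. No result of [10] is used in any proof. We do not revisit its results on the spectral, Hadamard and NLP-Tr bounds.

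**Notation.** Let $N:=\{1,\dots,n\}$, and let $s$ be an integer with $0<s<n$. We write $\mathbf e$ for an all-one vector and $\mathbf e_i$ for a standard unit vector. The submatrix of $X$ with rows $S$ and columns $T$ is $X_{S,T}$, and $X_{S\cdot}$ keeps all columns. The greatest eigenvalue of a symmetric matrix $X$ is $\lambda_1(X)$. We put $\operatorname{ldet}:=\log\det$, with $\log 0=-\infty$, and an empty determinant is $1$. For a real matrix $U$, we let
$$g(U):=\det(U^\top U),$$
the squared volume of the parallelepiped spanned by its columns. We let $P_U$ be the orthogonal projector onto the *orthogonal complement* of its column space.

## 2 On the equivalence of the two problems

**MESP.** Given a positive-semidefinite matrix $C$ of order $n$ with $\operatorname{rank}(C)\ge s$, the instance $\mathrm{MESP}(C,s)$ is
$$\max\{\operatorname{ldet}(C_{S,S}) : S\subseteq N,\ |S|=s\}.$$

**0/1 D-Opt.** Given $A\in\mathbb R^{n\times m}$ and $B\in\mathbb R^{q\times m}$, put
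$$Z:=\begin{pmatrix}A\\ B\end{pmatrix},\qquad E:=Z^\top Z=A^\top A+B^\top B .$$
Assume that $Z$ has full column rank and that $s\ge m-\operatorname{rank}(B)$. The instance $\text{D-Opt}(A,B,s)$ is
$$\max\{\operatorname{ldet}(A_{S\cdot}^\top A_{S\cdot}+B^\top B) : S\subseteq N,\ |S|=s\}.$$
We allow zero rows in both $A$ and $B$. In each problem, the inequality between $s$ and a rank says exactly that some feasible set has finite value.

Following [10], we call two instances $Q$ and $R$ *complementation equivalent*, written $Q\circeq R+\kappa$, if $S\mapsto N\setminus S$ is a bijection between their feasible sets, and the value of $S$ in $Q$ always equals the value of $N\setminus S$ in $R$ plus the constant $\kappa$.

**Definition 1.**

- The map $\mathcal M$ sends $\text{D-Opt}(A,B,s)$ to $\mathrm{MESP}(C,n-s)$, where $C:=I_n-AE^{-1}A^\top$.
- Let $C=\Phi\Lambda\Phi^\top$, with $\Phi$ orthogonal and $\Lambda$ diagonal, and let $0<\gamma\le 1/\lambda_1(C)$. The map $\mathcal D_\gamma$ sends $\mathrm{MESP}(C,s)$ to $\text{D-Opt}(A,B,n-s)$, where $A:=\Phi(I_n-\gamma\Lambda)^{1/2}$ and $B:=(\gamma\Lambda)^{1/2}$. When $\gamma=1/\lambda_1(C)$, we write $\mathcal D$.

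The maps $\mathcal M$ and $\mathcal D$ are those of [10], and $\mathcal D_\gamma$ is from [2]. All statements below hold for every choice of $\Phi$.

**Lemma 2 (base times height).** *For real matrices $U$ and $V$ with the same number of rows, $g([\,U\ V\,])=g(U)\,g(P_UV)$.*

*Proof.* We pass from $[\,U\ V\,]$ to $[\,U\ P_UV\,]$ by subtracting combinations of columns of $U$ from the columns of $V$. This is right multiplication by a matrix of determinant $1$, so it preserves $g$. The two groups of columns are now orthogonal to each other, so the Gram matrix is block diagonal. ∎

**Theorem 3 ([10, Thms. 10 and 11]).** *For arbitrary instances of the two problems:*

1. $\text{D-Opt}(A,B,s)\circeq\mathcal M(\text{D-Opt}(A,B,s))+\operatorname{ldet}(A^\top A+B^\top B)$.
2. $\mathrm{MESP}(C,s)\circeq\mathcal D_\gamma(\mathrm{MESP}(C,s))-s\log\gamma$. *In particular, the constant for $\mathcal D$ is $s\log\lambda_1(C)$.*

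*Proof.* Let $S\subseteq N$ and $T:=N\setminus S$. Let $J$ have the columns $\mathbf e_i\in\mathbb R^{n+q}$, for $i\in T$. Reordering columns does not change $g$, so Lemma 2 gives
$$g(J)\,g(P_JZ)=g([\,Z\ J\,])=g(Z)\,g(P_ZJ).$$
On the left, $g(J)=1$, and $P_JZ$ is $Z$ with the rows in $T$ replaced by zeros. On the right, $g(Z)=\det E$. The projector $P_Z=I-ZE^{-1}Z^\top$ has leading block $C=I_n-AE^{-1}A^\top$, so the Gram matrix of $P_ZJ$ is $J^\top P_ZJ=C_{T,T}$. The equation therefore reads
$$\det(A_{S\cdot}^\top A_{S\cdot}+B^\top B)=\det(E)\,\det(C_{T,T}).\tag{1}$$
Taking logarithms, with $|S|=s$, gives item 1.

The pair $(A,B)$ produced by $\mathcal D_\gamma$ has $E=I_n$ and $I_n-AA^\top=\gamma C$. For this pair, the right side of (1) is $\gamma^{|T|}\det(C_{T,T})$. Taking logarithms, with $|T|=s$, gives item 2. ∎

**Remark 4.** The proof also shows that the maps produce valid instances. The matrix produced by $\mathcal M$ is a principal block of an orthogonal projector, so $0\preceq C\preceq I_n$. For both maps, sets of finite value correspond to sets of finite value, so the rank conditions carry over. Identity (1) itself holds for *every* $S\subseteq N$, and it requires only that $Z$ have full column rank.

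## 3 Transferring the NLP-Id and natural bounds

Let $\Delta_s:=\{x\in[0,1]^n:\mathbf e^\top x=s\}$. The *natural bound* for $\text{D-Opt}(A,B,s)$ is
$$\mathfrak z_{\mathcal N}(A,B,s):=\max_{x\in\Delta_s}\ \operatorname{ldet}\big(A^\top\operatorname{Diag}(x)A+B^\top B\big).$$

For a matrix $K$ of order $n$, let
$$p_K(y):=\det\big(I_n+\operatorname{Diag}(y)(K-I_n)\big).$$
Row $i$ of this determinant is $(1-y_i)\mathbf e_i^\top+y_iK_{i\cdot}$. For $0<\gamma\le1/\lambda_1(C)$, let
$$z(C,s;\gamma):=\max_{y\in\Delta_s}\ \log\big(\gamma^{-s}p_{\gamma C}(y)\big).$$
The *NLP-Id bound* for $\mathrm{MESP}(C,s)$ is $z(C,s;1/\lambda_1(C))$. It is usually written with the matrix $I_n+\operatorname{Diag}(y)^{1/2}(\gamma C-I_n)\operatorname{Diag}(y)^{1/2}$. That matrix has determinant $p_{\gamma C}(y)$, by similarity when $y>0$ and by continuity when $y\ge0$.

First, we extend (1) to fractional points.

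**Lemma 5.** *If $Z$ has full column rank and $C=I_n-AE^{-1}A^\top$, then for all $y\in\mathbb R^n$,*
$$\det\big(A^\top\operatorname{Diag}(\mathbf e-y)A+B^\top B\big)=\det(E)\,p_C(y).\tag{2}$$

*Proof.* In each determinant, $y_i$ multiplies a matrix of rank at most one. So both sides are affine in each $y_i$ separately, and they are determined by their values on $\{0,1\}^n$. At the indicator vector of $T$, equation (2) is (1). ∎

Next, we show that increasing $\gamma$ improves the bound.

**Lemma 6 (cf. [10, Lem. 23]).** *Let $C\succeq0$ be nonzero, and let $0<\gamma<\gamma'\le1/\lambda_1(C)$. For every $y\in\Delta_s$,*
$$\gamma^{-s}p_{\gamma C}(y)\ \ge\ (\gamma')^{-s}p_{\gamma'C}(y),$$
*strictly if $y$ is non-binary and the right side is positive. Hence $z(C,s;\gamma')\le z(C,s;\gamma)$, strictly if $z(C,s;\gamma')$ is finite and attained at a non-binary point.*

*Proof.* Put $K:=\gamma'C$ and $t:=\gamma/\gamma'\in(0,1)$. Apply (2) to the pair $(A,B)$ of $\mathcal D_{\gamma'}$. On $[0,1]^n$, it expresses $p_K(y)$ as the determinant of a positive-semidefinite matrix that decreases, in the semidefinite order, as $y$ increases. So $p_K$ is nonnegative there and nonincreasing in each variable.

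By the weighted arithmetic–geometric mean inequality,
$$w_i:=(1-y_i)+ty_i\ \ge\ t^{y_i}\ \ge\ t,$$
and the first inequality is strict when $0<y_i<1$. Put $y_i':=ty_i/w_i\in[0,y_i]$. Row $i$ of the determinant $p_{tK}(y)$ is $w_i$ times row $i$ of the determinant $p_K(y')$. Therefore
$$p_{tK}(y)=\Big(\prod_{i\in N}w_i\Big)p_K(y')\ \ge\ \Big(\prod_{i\in N}w_i\Big)p_K(y)\ \ge\ t^{s}p_K(y).$$
The last step is strict if $y$ is non-binary and $p_K(y)>0$. Now divide by $\gamma^s$. ∎

**Theorem 7 ([10, Thms. 28 and 25]).**

1. *If $\text{D-Opt}(A,B,n-s)=\mathcal D(\mathrm{MESP}(C,s))$, then $\mathfrak z_{\mathcal N}(A,B,n-s)+s\log\lambda_1(C)$ equals the NLP-Id bound for $\mathrm{MESP}(C,s)$.*
2. *If $\mathrm{MESP}(C,n-s)=\mathcal M(\text{D-Opt}(A,B,s))$, then*
$$z(C,n-s;1/\lambda_1(C))+\operatorname{ldet}E\ \le\ \mathfrak z_{\mathcal N}(A,B,s).$$
*Equality holds if $\operatorname{rank}(A)<n$. The inequality is strict if $\operatorname{rank}(A)=n$ and the maximum on the left is attained at a non-binary point.*

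*Proof.* For item 1, the right side of (2) is $p_{C/\lambda_1(C)}(y)$. Take logarithms and maximize over $y\in\Delta_s$.

For item 2, (2) gives $\mathfrak z_{\mathcal N}(A,B,s)=z(C,n-s;1)+\operatorname{ldet}E$. The matrix $I_n-C=AE^{-1}A^\top$ is positive semidefinite and has the same rank as $A$. If $\operatorname{rank}(A)<n$, then $\lambda_1(C)=1$ and the two sides coincide. Otherwise $\lambda_1(C)<1$, and Lemma 6 applies with $\gamma=1$ and $\gamma'=1/\lambda_1(C)$. ∎

## 4 B&B with transferred bounds

Branching on $j\in N$ creates the following children, where $C/C_{jj}:=C_{N\setminus j,N\setminus j}-C_{N\setminus j,j}\,C_{j,N\setminus j}/C_{jj}$.

| | $\mathrm{MESP}(C,s)$ | $\text{D-Opt}(A,B,s)$ |
|---|---|---|
| $j$ out | $\mathrm{MESP}(C_{N\setminus j,N\setminus j},s)$ | delete row $j$ of $A$ |
| $j$ in | $\mathrm{MESP}(C/C_{jj},s-1)+\log C_{jj}$ | move row $j$ from $A$ to $B$, and lower $s$ by $1$ |

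The maps complement the selected set, so "in" for one problem corresponds to "out" for the other. We consider all children for which the formulas make sense. That is, we need $C_{jj}>0$ to divide by it, full column rank to apply $\mathcal M$, and a nonzero covariance matrix to apply $\mathcal D$.

### 4.1 Using MESP bounds for 0/1 D-Opt

**Theorem 8 ([10, Thm. 38]).** *Applying $\mathcal M$ to a child of $\text{D-Opt}(A,B,s)$, and adding the constant from Theorem 3, gives exactly the corresponding child of $\mathcal M(\text{D-Opt}(A,B,s))+\operatorname{ldet}E$.*

*Proof.* Moving row $j$ from $A$ to $B$ leaves $E$ unchanged. So it keeps the constant and replaces $C$ by $C_{N\setminus j,N\setminus j}$.

Deleting row $j$ adds $\log C_{jj}$ to the constant, by (1) with $T=\{j\}$. Let $Z'$ be $Z$ with row $j$ replaced by zeros, and let $r:=P_Z\mathbf e_j$. Then $r_k=C_{kj}$ for $k\in N$, and $r^\top r=C_{jj}$. The column space of $[\,Z\ \mathbf e_j\,]$ is the orthogonal sum of those of $Z'$ and $\mathbf e_j$, and also of those of $Z$ and $r$. Hence
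$$P_{Z'}-\mathbf e_j\mathbf e_j^\top=P_Z-rr^\top/C_{jj}.$$
On the rows and columns $N\setminus j$, the left side is the matrix that $\mathcal M$ assigns to the child, and the right side is $C/C_{jj}$. ∎

### 4.2 Using 0/1 D-Opt bounds for MESP

For $\mathcal D$, the order of branching and mapping matters, because branching first permits a larger $\gamma$.

**Theorem 9 ([10, Thm. 40]).** *Let $\mathrm{MESP}(C',s')+\kappa$ be either child of $\mathrm{MESP}(C,s)$ at $j$. Define two bounds for it:*

- *$b_1$ is the natural bound for $\mathcal D(\mathrm{MESP}(C',s'))$, plus $s'\log\lambda_1(C')+\kappa$;*
- *$b_2$ is the natural bound for the corresponding child of $\mathcal D(\mathrm{MESP}(C,s))$, plus $s\log\lambda_1(C)$.*

*Then $b_1\le b_2$.*

*Proof.* Put $\gamma:=1/\lambda_1(C)$ and $\gamma':=1/\lambda_1(C')$. Because $C'\preceq C_{N\setminus j,N\setminus j}\preceq\lambda_1(C)I_{n-1}$, we have $\gamma\le\gamma'$. By item 1 of Theorem 7, $b_1=\kappa+z(C',s';\gamma')$.

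The natural relaxation of a D-Opt child is that of its parent with $x_j$ fixed. So by (2), $b_2$ is the maximum of $\log(\gamma^{-s}p_{\gamma C}(y))$ over a face of $\Delta_s$. Write $\bar y:=y_{N\setminus j}$.

- If $j$ is out of the MESP solution, the face is $y_j=0$. Row $j$ of the determinant is $\mathbf e_j^\top$, so $p_{\gamma C}(y)=p_{\gamma C'}(\bar y)$.
- If $j$ is in, the face is $y_j=1$. Row $j$ is $\gamma C_{j\cdot}$, and using it to clear column $j$ gives $p_{\gamma C}(y)=\gamma C_{jj}\,p_{\gamma C'}(\bar y)$.

In both cases $b_2=\kappa+z(C',s';\gamma)$, and Lemma 6 gives $b_1\le b_2$. ∎
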